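\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\tr}{^{\top}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}
\newcommand{\diag}[1]{\mathbf{diag}\left[#1\right]}

\newtheorem{Assumption}{Assumption}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Claim}{Claim}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Example}{Example}

\title{A Folk Theorem for Internally Stable Higher-Order\\ Replicator Dynamics in Generic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

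\begin{document}
\maketitle

\begin{abstract}
In higher-order replicator dynamics, each player passes its payoff vector through a private linear filter before adapting. Internally stable filters preserve the Asymptotic Best Response (ABR) property, but they cannot exponentially stabilize certain mixed-strategy Nash Equilibria (NE). We determine, up to approximation, which periodic motions and long-run distributions these dynamics can sustain in almost every finite game. Call a closed curve of mixed-strategy profiles balanced if every action used along it is a best response to the time-averaged payoff vector. We show that a continuous closed curve is a uniform limit of locally exponentially stable cycles if and only if it is balanced. The filters depend on the game, the curve, and the accuracy. We then show that the same condition describes the closure of the set of limiting distributions of play from completely mixed initial strategies. For two players, these are all the joint distributions whose marginals form a NE. Finally, in almost every game, every NE can be locally learned to any prescribed positive accuracy with internally stable filters, whatever its index. The proof links learning to a decentralized stabilization problem for the harmonics of a periodic motion, in which the parity obstruction to strong stabilization disappears.
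\end{abstract}

\section{Introduction}

A basic goal of learning in games is to match classes of learning rules with solution concepts. A model result is that of Foster and Vohra \cite{FV}: in almost every game, the distributions to which calibrated learning can converge are exactly the correlated equilibria. Such a result identifies both what a behavioral assumption predicts and what it leaves open.

For uncoupled dynamics, in which no player uses the utilities of others, attention has centered on Nash Equilibrium (NE). Reference \cite{HM} shows that uncoupled dynamics whose only state is the strategy profile cannot guarantee convergence to NE. Higher-order dynamics add auxiliary states \cite{SA,AS,LM}, and these can restore convergence. Toonsi and Shamma \cite{TS23,TS25} recast the matter as decentralized control. They show that any regular completely mixed NE is locally stabilized by replicator dynamics with suitable linear payoff filters.

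Their filters may be unstable, and a player with an unstable filter can fail to best respond even to a constant payoff vector. Reference \cite{TS25} therefore introduces the Asymptotic Best Response (ABR) property, shows that internally stable filters preserve it, and asks which equilibria remain learnable. Not all do. The mixed NE of a $2\times2$ coordination game violates the parity condition for strong stabilization \cite{YBL}. Later work treats passive filters, with convergence results for contractive games \cite{AGS1} and impossibility results for other games \cite{AGS2}. A related parity restriction holds for myopic adjustment dynamics. A stable equilibrium of a generic game has index $+1$ \cite{DR}, and the converse holds in generic symmetric two-player games \cite{Du}.

These results concern rest points, but learning can also settle on a cycle. Cycles of standard-order dynamics, and the payoffs they produce, are studied in \cite{KLPT,BP}. Reference \cite{AFP} shows that replicator dynamics can imitate very general motions if one is free to design the \emph{game}. Here the game is given, and we ask for the solution concept that corresponds to the whole class of internally stable higher-order replicator dynamics.

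One restriction is easy to find. An action that is worse than another on average must disappear. For standard-order replicator dynamics this is a familiar property of time averages \cite{HSV}, and stable filters do not affect it. We call play that meets this restriction \emph{balanced}. Our main result is that, in almost every game and up to an arbitrarily small error, there is no other restriction on stable periodic play. A balanced closed curve may have any shape and any period, and it may run against the players' instantaneous incentives. It may also be a single point, namely any NE. Thus the parity obstruction prevents exact exponential stabilization, but it does not prevent stable play within $\epsilon$ of the equilibrium. As in \cite{TS25}, stability is local and the filters are designed for the game at hand.

The contributions are the following:
\begin{itemize}
\item Approximating any balanced closed curve that satisfies an explicit regularity assumption by a locally exponentially stable cycle of internally stable dynamics (Theorem~\ref{thm:loop}).
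\item Characterizing, for almost every finite game, the closures of the set of stable cycles and of the set of limiting distributions of play from completely mixed initial strategies (Theorem~\ref{thm:folk}).
\item Establishing local learnability, to any positive accuracy, of every NE of almost every game, and of every regular completely mixed NE of every two-player game (Theorem~\ref{thm:NE}).
\end{itemize}

Several ingredients are classical. We use averaging \cite{SVM}, the closing of feedback loops on successively slower time scales \cite{FF,KKO}, and the description of relay oscillations by their switching times \cite{Tsypkin}. That an oscillation can stabilize is the principle of vibrational control \cite{Meerkov}, although here the players must generate the oscillation through the game. That the phase mode of an autonomous cycle can defeat a parity obstruction was observed for delayed feedback in \cite{Fiedler}. The main new steps are a connectedness property of decentralized gains (Claim~\ref{cl:connected}) and the density of the curves to which it applies (Proposition~\ref{prop:dense}).

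\section{Preliminaries}

\subsection{Finite games and balanced play}

Player $i\in\{1,\dots,n\}$ has action set $\mathcal{A}_i=\{1,\dots,k_i\}$ and utility $r_i:\mathcal{A}\to\R$, where $\mathcal{A}=\prod_i\mathcal{A}_i$. ``Almost every game'' refers to Lebesgue measure on the utilities, for fixed $n$ and $k_1,\dots,k_n$. Let $\X$ be the product of the players' simplices. We identify $a\in\mathcal{A}$ with a vertex of $\X$ and write $x[a]=\prod_i x_{ia_i}$. The payoff vector $P_i(x)\in\R^{k_i}$ lists the expected utilities of the actions of player $i$. It does not depend on $x_i$ and is affine in each other $x_j$.

A Borel probability measure $\nu$ on $\X$ induces a joint distribution of actions and average payoff vectors,
$$\mu(a)=\int x[a]\,d\nu,\qquad \bar P_i=\int P_i\,d\nu=\sum_a\mu(a)P_i(a).$$
Let $S_i\subseteq\mathcal{A}_i$ be the set of actions at which $\bar P_i$ is maximal. Let $S=\prod_iS_i$, and let $\X_S$ be the face of $\X$ with vertex set $S$.

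\begin{Definition}
The measure $\nu$ is \textbf{balanced} if $\mu(S)=1$. A \textbf{loop} is a continuous map $\gamma:\R/\Z\to\X$. It is balanced if its occupation measure, the image of Lebesgue measure under $\gamma$, is balanced.
\end{Definition}

Equivalently, $(\int x_i\,d\nu)\tr\bar P_i=\max_\alpha\bar P_{i\alpha}$ for every $i$. Hence balance is preserved by weak limits of measures and by uniform limits of loops. A constant loop is balanced exactly when its value is a NE.

\subsection{Regular balanced play}

Let $\nu$ be balanced. Put $d_i=|S_i|-1$ and $d=\sum_id_i$. Let the columns of $U_i\in\R^{k_i\times d_i}$ be an orthonormal basis of the zero-sum vectors supported on $S_i$, and define
$$Q_i(x)=U_i\tr P_i(x),\qquad Q(x)=(Q_1(x),\dots,Q_n(x))\in\R^d.$$
Thus $Q_i$ records the payoff differences among the actions in $S_i$, and
\begin{equation}\label{eq:mean}
\int Q\,d\nu=\sum_a\mu(a)Q(a)=0.
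\end{equation}

\begin{Assumption}\label{as:reg}\
\begin{itemize}
\item[a.] The vectors $Q(a)$ with $\mu(a)>0$ span $\R^d$.
\item[b.] If $a,a'\in S$ differ exactly in the action of player $j$, then $Q_i(a)\ne Q_i(a')$ for all $i\ne j$ with $d_i\ge1$.
\end{itemize}
\end{Assumption}

By \eqref{eq:mean}, part a places $0$ in the interior of the convex hull of $\{Q(a):\mu(a)>0\}$. Part b says that the mixing players can detect each other's moves.

\begin{Proposition}\label{prop:generic}
In almost every game, every balanced measure satisfies Assumption~\ref{as:reg}.
\end{Proposition}

\begin{proof}
There are finitely many candidates for $S$ and for the support $S'\subseteq S$ of $\mu$. Fix both. Part b fails only on finitely many proper linear subspaces of games. If part a fails, then by \eqref{eq:mean} the affine hull of $Q(S')$ is a proper subset of $\R^d$ that contains $0$. Adding to each $r_i$ a function of $a_i$ alone translates all the $Q(a)$ by one arbitrary vector of $\R^d$. Only a null set of translates of a proper affine subspace contain $0$. The result follows from Fubini's theorem.
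\end{proof}

\section{Internally stable higher-order replicator dynamics}

Let the columns of $N_i\in\R^{k_i\times(k_i-1)}$ be an orthonormal basis of $\one^\perp$. We study the dynamics of \cite{TS25}:
\begin{subequations}\label{eq:HORD}
\begin{align}
\dot x_i&=\diag{p_i+\phi_i-\big(x_i\tr(p_i+\phi_i)\big)\one}x_i\\
\dot v_i&=N_i\tr p_i-v_i\\
\dot\xi_i&=E_i\xi_i+F_i(N_i\tr p_i-v_i)\\
\phi_i&=N_i\big(G_i\xi_i+H_i(N_i\tr p_i-v_i)\big),
\end{align}
\end{subequations}
with $p_i=P_i(x)$. Each player sees only its own payoff vector. The dynamics are \textbf{internally stable} if every $E_i$ is a stability matrix, meaning that its eigenvalues have negative real parts. Such dynamics inherit ABR from replicator dynamics \cite[Proposition 7.1]{TS25}: from a completely mixed initial strategy, a player whose payoff vector converges plays a best response to the limit asymptotically.

A \textbf{stable cycle} is a nonconstant periodic solution whose Floquet multipliers, apart from one simple multiplier at $1$, lie in the open unit disc. It attracts all nearby states exponentially. We also count a locally exponentially stable equilibrium as a stable cycle, of any period. The \textbf{loop of a cycle} with period $T'$ is $s\mapsto x(sT')$.

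A measure $\nu$ is a \textbf{long-run outcome} if it is the weak limit of $\frac1t\int_0^t\delta_{x(s)}\,ds$ as $t\to\infty$, for some internally stable dynamics and some solution with $x(0)$ completely mixed.

\begin{Proposition}\label{prop:necessary}
In every finite game, every long-run outcome is balanced. The occupation measure of a stable cycle of internally stable dynamics is a long-run outcome.
\end{Proposition}

\begin{proof}
Since $p_i$ is bounded, so are $v_i$ and $\xi_i$. From \eqref{eq:HORD},
\begin{equation}\label{eq:exact}
\phi_i=\frac{d}{dt}\,N_i\big(G_iE_i^{-1}(\xi_i-F_iv_i)+H_iv_i\big).
\end{equation}
Therefore, for any two actions $\alpha,\beta$,
$$\log\frac{x_{i\alpha}(t)}{x_{i\beta}(t)}=\int_0^t(p_{i\alpha}-p_{i\beta})\,ds+O(1)=t(\bar P_{i\alpha}-\bar P_{i\beta})+o(t).$$
So $x_{i\alpha}(t)\to0$ for $\alpha\notin S_i$, and $\mu(S)=1$. For the second statement, note that the basin of a stable cycle contains states with completely mixed strategies.
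\end{proof}

\section{Learning balanced loops with internally stable dynamics}\label{sec:main}

\subsection{Stabilizability of balanced loops}

Our main result is a converse to Proposition~\ref{prop:necessary}.

\begin{Theorem}\label{thm:loop}
Let $\gamma$ be a balanced loop of a finite game whose occupation measure satisfies Assumption~\ref{as:reg}. For any $T>0$ and $\epsilon>0$, there exist internally stable dynamics \eqref{eq:HORD} with a stable cycle of period $T'$ such that
$$|T'-T|<\epsilon\qquad\text{and}\qquad\max_s\norm{x(sT')-\gamma(s)}<\epsilon.$$
The same dynamics have such a cycle in all sufficiently close games.
\end{Theorem}

The proof occupies this section and the next. If $d=0$, then $\gamma$ is constant at a strict NE, and $\phi_i\equiv0$ suffices. So assume $d\ge1$. At least two players then have $d_i\ge1$, since otherwise $Q$ would be constant on $S$, hence zero by \eqref{eq:mean}, contrary to Assumption~\ref{as:reg}-a. Players with $d_i=0$ will use $\phi_i\equiv0$. We omit them from the notation, so that players $1$ and $2$ are mixing players.

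\subsection{Reformulation in terms of scores and harmonics}

For $y\in\R^d$, let $\sigma(y)\in\X_S$ be the profile in which player $i$ plays $\alpha\in S_i$ with probability proportional to $\exp((U_iy_i)_\alpha)$. We call $(U_iy_i)_\alpha$ the score of $\alpha$. The map $\sigma$ is a diffeomorphism onto the relative interior of $\X_S$. The map $\Phi=Q\circ\sigma$ is real analytic and bounded, with bounded first and second derivatives. Its block $\Phi_i$ does not depend on $y_i$. Consider the system
\begin{equation}\label{eq:score}
y_i=\eta_i+C_i\zeta_i,\qquad\dot\eta_i=q_i,\qquad\dot\zeta_i=A_i\zeta_i+B_iq_i,\qquad q=\Phi(y).
\end{equation}

\begin{Claim}\label{cl:embed}
It suffices to prove the first statement of Theorem~\ref{thm:loop} for \eqref{eq:score}, with $x=\sigma(y)$ and with stability matrices $A_i$ that do not have the eigenvalue $-1$.
\end{Claim}

\begin{proof}
Let $\Theta_i=U_i\tr N_i$, so that $U_i=N_i\Theta_i\tr$, and take
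$$E_i=A_i,\quad F_i=B_i\Theta_i,\quad G_i=\Theta_i\tr C_i(A_i+I),\quad H_i=\Theta_i\tr C_iB_i\Theta_i.$$
Replace $\xi_i$ by the coordinate $\zeta_i=A_i^{-1}((A_i+I)\xi_i-F_iv_i)$. Differentiation gives
$$\dot\zeta_i=A_i\zeta_i+B_iU_i\tr p_i,\qquad \phi_i=U_iC_i\dot\zeta_i.$$
The vector $U_iU_i\tr p_i-p_i$ is constant on $S_i$. Hence, in the relative interior of the invariant face $\X_S$, \eqref{eq:HORD} is \eqref{eq:score} together with the stable states $v_i$, which no longer feed back. The cycle is therefore stable within the face.

Let $\alpha\notin S_i$ and $\beta\in S_i$, where $i$ may be an omitted player. Over one period, $\phi_i$ integrates to zero by \eqref{eq:exact}, and so does $\dot x_{i\beta}/x_{i\beta}$. The multiplier of the transverse coordinate $x_{i\alpha}$ is thus $\exp\int_0^{T'}(p_{i\alpha}-p_{i\beta})\,dt$. Since $\bar P_{i\alpha}<\bar P_{i\beta}$, it is less than $1$ when $\epsilon$ is small, which we may assume.

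Finally, a stable cycle within the face persists under small changes of the utilities, and its transverse multipliers vary continuously. This gives the second statement of the theorem.
\end{proof}

We now pass to Fourier coefficients $\hat y(k)=\int_0^1y(t)e^{-2\pi\ii kt}dt$. Let $V_m$, $m\ge1$, be the space of trigonometric polynomials $\R/\Z\to\R^d$ of degree at most $m$, with the $L^2$ inner product. Let $\Pi_0$ be the projection onto the constants, and let $\Pi_+=I-\Pi_0$. Define $\Psi:V_m\to V_m$ by truncating the Fourier series of $\Phi\circ y$. For a given $y\in V_m$, write
$$q(t)=\Phi(y(t)),\qquad J(t)=\nabla\Phi(y(t)),\qquad\cT=\nabla\Psi(y).$$
In Fourier coordinates, the $(k,k')$ block of $\cT$ is $\hat J(k-k')$. Note that $J_{ii}\equiv0$.

A \textbf{gain} is a linear map $K:V_m\to V_m$ that multiplies each $\hat y_i(k)$ by a complex $d_i\times d_i$ matrix $K_{i,k}$, where $K_{i,-k}=\overline{K_{i,k}}$. Gains mix neither players nor frequencies. They form a real vector space $\cK$, and $\cK_+$ denotes the subspace on which all $K_{i,0}=0$. For $K\in\cK_+$, put
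\begin{equation}\label{eq:E}
\cE(K)=\Pi_+-(\Pi_0+K)\cT.
\end{equation}
This is the linearization of the harmonic balance equations $\Pi_0\Psi(y)=0$ and $\Pi_+y=K\Psi(y)$. Finally, let
$$\cZ_m=\{y\in V_m:\ \Pi_0\Psi(y)=0\text{ and }\Pi_0\nabla\Psi(y)\text{ has rank }d\}.$$
This is a real analytic manifold, and $\cZ_m\subseteq\cZ_{m+1}$.

\begin{Definition}
A point $y\in\cZ_m$ is \textbf{admissible} in $\cZ_m$ if the following hold.
\begin{itemize}
\item[(A1)] $\hat q_i(k)\ne0$ for all $i$ and $1\le k\le m$.
\item[(A2)] For $i\ne j$ and $|k|\le m+1$, no entry of $\hat J_{ij}(k)$ is zero. The upper-left entries $\alpha_k$ of $\hat J_{12}(k)$ and $\beta_k$ of $\hat J_{21}(k)$ satisfy $|\alpha_0\beta_2|\ne|\alpha_2\beta_0|$.
\item[(A3)] There is $K^*\in\cK_+$ with $K^*\Psi(y)=\Pi_+y$ and $\dim\ker\cE(K^*)\le1$.
\end{itemize}
\end{Definition}

\begin{Proposition}\label{prop:dense}
In the setting of Theorem~\ref{thm:loop} with $d\ge1$, there exist $m$ and an admissible $y^*\in\cZ_m$ with $\max_t\norm{\sigma(y^*(t))-\gamma(t)}<\epsilon$.
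\end{Proposition}

We prove this in Section~\ref{sec:dense}. For now, fix such a $y^*$ and let $\cT=\nabla\Psi(y^*)$.

\subsection{Connectedness of the gains with positive determinant}

We will switch on a gain gradually, without letting $I-K\cT$ become singular. The next claim shows that the sign of the determinant at the endpoint is the only constraint.

\begin{Claim}\label{cl:connected}
Let $f(K)=\det(I-K\cT)$. The set $\{K\in\cK:f(K)>0\}$ is path connected.
\end{Claim}

\begin{proof}
Work in complex Fourier coordinates. Let $o$ and $\bar o$ index the first coordinate of player $1$ at the frequencies $1$ and $-1$. Write $K=(z,K')$, where $z=K_{oo}\in\C$ and $K'$ is $K$ with its $oo$ and $\bar o\bar o$ entries set to zero.

\emph{Step 1: The dependence on $z$.} Suppose $f(K')\ne0$, and let $M=\cT(I-K'\cT)^{-1}$. This is a real operator, so $M_{\bar o\bar o}=\overline{M_{oo}}$ and $M_{\bar oo}=\overline{M_{o\bar o}}$. The determinant formula for a rank-two update gives
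$$f(z,K')=f(K')\left(|1-zM_{oo}|^2-|z|^2|M_{o\bar o}|^2\right).$$
Consequently,
\begin{equation}\label{eq:hermitian}
f(z,K')=f_2|z|^2-2\,\mathbf{Re}[f_1z]+f_0,\qquad|f_1|^2-f_2f_0=|\chi|^2,
\end{equation}
where $f_0,f_1,f_2$ and $\chi=f(K')M_{o\bar o}=\big(\cT\,\mathrm{adj}(I-K'\cT)\big)_{o\bar o}$ are polynomials in the real coordinates of $K'$. By continuity, \eqref{eq:hermitian} holds for all $K'$.

For fixed $K'$, the set $\{z:f(z,K')>0\}$ is empty, an open disc, a half-plane, the plane, or the complement of a closed disc or a point. It is therefore connected. It is nonempty if $\chi\ne0$. This is clear when $f_2>0$. When $f_2=0$ we have $f_1\ne0$, and when $f_2<0$ the maximum over $z$ is $|\chi|^2/|f_2|$.

\emph{Step 2: The polynomial $\chi$ is irreducible over $\C$.} After a complex linear change of variables, we may regard the remaining entries of the $K_{i,k}$, $-m\le k\le m$, as independent variables. Call a variable foreign if $i\ne1$. Since
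$$\chi=-\det\begin{pmatrix}I-K'\cT&e_{\bar o}\\ e_o\tr\cT&0\end{pmatrix}$$
and each variable occurs in just one row, $\chi$ has degree at most one in each variable. Near the origin,
$$\chi=f(K')\sum_{j\ge0}\big(\cT(K'\cT)^j\big)_{o\bar o}.$$
Because $J_{11}\equiv0$, the term $j=0$ vanishes, and in every other term the first and the last factor $K'$ contribute foreign variables. For the same reason, $K'\cT$ is nilpotent and $f(K')=1$ when all foreign variables vanish. Hence
$$\chi=\Lambda+(\text{terms of degree at least two in the foreign variables}),\qquad\Lambda=(\cT K'\cT)_{o\bar o}.$$
The linear form $\Lambda$ involves only foreign variables. The coefficient of an entry of $K_{i,k}$, $i\ne1$, is an entry of $\hat J_{1i}(1-k)$ times an entry of $\hat J_{i1}(k+1)$. By (A2), all these coefficients are nonzero.

Suppose $\chi=\chi_1\chi_2$. The factors involve disjoint sets of variables. As $\chi(0)=0$ and $\Lambda\ne0$, we may assume $\chi_1(0)=0$ and $\chi_2(0)=1$. Then $\chi_1$ has linear part $\Lambda$, so $\chi_2$ involves no foreign variable. Comparing the terms of foreign degree one shows that $\chi_2$ divides $\Lambda$. Hence $\chi_2$ is constant.

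\emph{Step 3: The real zeros of $\chi$.} Return to actual gains. If the only nonzero coordinate of $K'$ is the upper-left entry $z'$ of $K_{2,1}$, then $\Lambda=\alpha_0\beta_2z'+\alpha_2\beta_0\overline{z'}$. By (A2), this takes every complex value. So $\chi$ is not a constant multiple of a real polynomial. By irreducibility, its real and imaginary parts have no common factor. The set $\{\chi\ne0\}$ is therefore connected and dense (Appendix~\ref{app:other}).

The projection $(z,K')\mapsto K'$ restricted to the open set $\{f>0\}$ is an open map with connected fibers. Its image contains the connected dense set $\{\chi\ne0\}$ and so is connected. Thus $\{f>0\}$ is connected and, being open, path connected.
\end{proof}

\subsection{Stabilization of the harmonics}

Given gains $D_1,\dots,D_{p+1}$ and positive rates $\varepsilon_0,\dots,\varepsilon_{p+1}$, consider the following system with states $\eta\in\R^d$ and $u_j\in V_m$:
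\begin{equation}\label{eq:envelope}
\dot u_j=\varepsilon_j\big(-u_j+D_j\Psi(w)\big),\qquad\dot\eta=\varepsilon_0\Pi_0\Psi(w),\qquad w=\eta+\sum_{j=1}^{p+1}u_j.
\end{equation}
Its vector field commutes with the simultaneous shifts $u_j\mapsto u_j(\cdot+s)$.

\begin{Claim}\label{cl:envelope}
The gains and rates can be chosen so that \eqref{eq:envelope} has an equilibrium with $w=y^*$ at which the Jacobian has a simple zero eigenvalue, and all other eigenvalues have negative real parts.
\end{Claim}

\begin{proof}
\emph{Step 1: A gain near $K^*$ with the right sign.} By (A1), $y^*$ is not constant. Since $\Psi$ commutes with shifts, $\cT\dot y^*=\frac{d}{dt}\Psi(y^*)$, and so $\cE(K^*)\dot y^*=0$. By (A3), the adjugate of $\cE(K^*)$ equals $\dot y^*\psi\tr$ for some $\psi\ne0$ with $\psi\tr\cE(K^*)=0$. We have $\Pi_+\psi\ne0$, because $\Pi_0\cT$ has rank $d$.

The Fourier coefficients of $\cT\dot y^*$ are $2\pi\ii k\,\hat q(k)$. By (A1), $D\cT\dot y^*$ therefore ranges over all of $\Pi_+V_m$ as $D$ ranges over $\cK_+$. Choose $D\in\cK_+$ with $\psi\tr D\cT\dot y^*=1$, and let $K^\rho=K^*-\rho D$. Then $\cE(K^\rho)=\cE(K^*)+\rho D\cT$, and as $\rho\downarrow0$,
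$$\det\cE(K^\rho)=\rho+O(\rho^2),\qquad\rho\,\cE(K^\rho)^{-1}\to\dot y^*\psi\tr.$$
It follows that $\rho D\cT\cE(K^\rho)^{-1}\Pi_+$ tends to a matrix of rank one and trace one. Fix $\rho>0$ so small that $\det\cE(K^\rho)>0$ and all but one of the eigenvalues of
\begin{equation}\label{eq:last}
-I+\rho D\cT\cE(K^\rho)^{-1}\Pi_+
\end{equation}
lie within $1/2$ of $-1$.

\emph{Step 2: A large gain at frequency zero.} For $\kappa>0$, let $\bar K=\kappa\Pi_0+K^\rho$. Then
$$I-\bar K\cT=(\kappa\Pi_0+\Pi_+)\big(\cE(K^\rho)+\kappa^{-1}\Pi_0\big),$$
so $f(\bar K)>0$ for large $\kappa$. If $\eta$ is constant and $(I-\bar K\cT)w=\eta$, then $\norm{w}=O(\norm{\eta}/\kappa)$ and $\Pi_0\cT w=(-\eta+\Pi_0w)/\kappa$. Hence, as a map on the constants,
\begin{equation}\label{eq:integrator}
\Pi_0\cT(I-\bar K\cT)^{-1}=-\kappa^{-1}I+O(\kappa^{-2}).
\end{equation}
Fix $\kappa$ so that $f(\bar K)>0$ and \eqref{eq:integrator} is a stability matrix.

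\emph{Step 3: The gains.} Since $f(0)=1$, Claim~\ref{cl:connected} gives a path from $0$ to $\bar K$ on which $I-K\cT$ is invertible. By compactness, there are points $0=K^{(0)},\dots,K^{(p)}=\bar K$ on it whose differences $D_j=K^{(j)}-K^{(j-1)}$ satisfy
\begin{equation}\label{eq:small}
\big\Vert D_j\cT(I-K^{(j-1)}\cT)^{-1}\big\Vert<1,\qquad j=1,\dots,p.
\end{equation}
Put $D_{p+1}=\rho D$. The gains sum to $\kappa\Pi_0+K^*$. Hence $u_j=D_j\Psi(y^*)$ and $\eta=\Pi_0y^*$ define an equilibrium with $w=y^*$.

\emph{Step 4: The rates.} Linearize at this equilibrium and order the states as $u_1,\dots,u_p,\eta,u_{p+1}$. We add one state at a time, choosing its rate much smaller than the earlier ones. By Proposition~\ref{prop:scales}, the old eigenvalues stay in the open left half-plane. The new ones, divided by the new rate, are close to those of the Schur complement. That complement is obtained by setting the earlier equations to rest.

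For $u_j$ with $j\le p$, the rest equations give $(I-K^{(j-1)}\cT)w=u_j$. The complement is $-I+D_j\cT(I-K^{(j-1)}\cT)^{-1}$, a stability matrix by \eqref{eq:small}. For $\eta$, the complement is \eqref{eq:integrator}. For $u_{p+1}$, the rest equations give $\Pi_0\cT w=0$ and $\Pi_+w=K^\rho\cT w+\Pi_+u_{p+1}$. That is, $\cE(K^\rho)w=\Pi_+u_{p+1}$, and the complement is \eqref{eq:last}.

Thus all but at most one eigenvalue of the Jacobian, counted with multiplicity, have negative real parts. The shifts of the equilibrium form a circle of equilibria, so the remaining eigenvalue is zero.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:loop}}

\emph{Step 1: A bank of damped resonators.} For $\delta>0$, consider the system with the states of \eqref{eq:envelope} given by
\begin{subequations}\label{eq:bank}
\begin{align}
\tfrac{d}{dt}\hat u_j(k)&=(2\pi\ii k-\delta\varepsilon_j)\,\hat u_j(k)+\delta\varepsilon_jD_j(k)\,q,\qquad|k|\le m,\\
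\dot\eta&=\delta\varepsilon_0\,q,\\
y&=\eta+\sum_{j,k}\hat u_j(k),\qquad q=\Phi(y).
\end{align}
\end{subequations}
Here $D_j(k)$ is the block diagonal matrix by which $D_j$ acts at frequency $k$. Since $\hat u_j(-k)=\overline{\hat u_j(k)}$, this is a real system. Each player runs an integrator and stable time-invariant linear filters, driven by $q_i$ alone.

Write \eqref{eq:bank} as $\dot z=\Omega z+\delta\mathcal{F}(z)$, where $\Omega$ generates the shifts and $e^{\Omega}=I$. Along $e^{\Omega t}z$, the output $y$ equals $w(t)$, where $w=\eta+\sum_ju_j$. Therefore the average
$$\bar{\mathcal{F}}(z)=\int_0^1e^{-\Omega t}\mathcal{F}(e^{\Omega t}z)\,dt$$
is the vector field of \eqref{eq:envelope}. The flow of \eqref{eq:bank} over time $1+\delta\tau$ is smooth in $(z,\tau,\delta)$ and has the form
$$z\mapsto z+\delta\big(\bar{\mathcal{F}}(z)+\tau\Omega z+O(\delta)\big).$$

Let $z^*$ be the equilibrium of Claim~\ref{cl:envelope}, and restrict $z$ to a hyperplane through $z^*$ transverse to $\Omega z^*$. Zero is an algebraically simple eigenvalue of $\nabla\bar{\mathcal{F}}(z^*)$, with eigenvector $\Omega z^*$. So $(z,\tau)\mapsto\bar{\mathcal{F}}(z)+\tau\Omega z$ has an invertible derivative at $(z^*,0)$. The implicit function theorem gives a periodic solution for small $\delta$, with $(z,\tau)\to(z^*,0)$ as $\delta\to0$. Its period tends to $1$, and its output tends to $y^*$ uniformly over one period. Its monodromy matrix is $I+\delta\nabla\bar{\mathcal{F}}(z^*)+o(\delta)$, so all multipliers but one lie in the open unit disc. Fix a small $\delta$ and put $g=\delta\varepsilon_0$.

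\emph{Step 2: Restoring the integrator gain.} Replace the equation for $\eta$ by
$$\dot\eta=gq+\theta,\qquad\dot\theta=\lambda\big(-\theta+(T-g)q\big),$$
where $\theta\in\R^d$. On a section transverse to the cycle, the return map is
$$(z,\theta)\mapsto\big(\mathcal{R}(z,\theta,\lambda),\ \theta+\lambda\mathcal{H}(z,\theta,\lambda)\big),$$
where $\mathcal{H}$ is the integral of $-\theta+(T-g)q$ up to the return time.

For $\lambda=0$ and small constant $\theta$, the cycle persists, with fixed point $z(\theta)$ and period $t(\theta)$. Since $\eta$ is periodic on it, the mean of $q$ is $-\theta/g$. Hence
$$\mathcal{H}(z(\theta),\theta,0)=-t(\theta)\,T\theta/g.$$
The equations $\mathcal{R}=z$ and $\mathcal{H}=0$ thus have an invertible Jacobian at $(z(0),0)$, with Schur complement $-(t(0)T/g)I$. They have a nearby solution for small $\lambda>0$. Apply Proposition~\ref{prop:scales} to the derivative of the return map minus the identity. The old multipliers move only slightly, and the $d$ new ones are $1-\lambda t(0)T/g+o(\lambda)$. So the perturbed cycle is stable.

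\emph{Step 3: Conclusion.} The coordinate $\tilde\eta=\eta+\theta/\lambda$ satisfies $\frac{d}{dt}\tilde\eta=Tq$. After time is slowed by the factor $T$, the system has the form \eqref{eq:score}, with integrator $\tilde\eta$ and with $\zeta_i$ collecting player $i$'s components of $\theta$ and the $u_j$. The eigenvalues of $A_i$ are $(2\pi\ii k-\delta\varepsilon_j)/T$ and $-\lambda/T$. For small $\delta$ and then small $\lambda$, none equals $-1$, the period is within $\epsilon$ of $T$, and the loop is within $\epsilon$ of $\gamma$. By Claim~\ref{cl:embed}, Theorem~\ref{thm:loop} follows once Proposition~\ref{prop:dense} is proved.

\section{Density of admissible curves}\label{sec:dense}

Admissibility cannot be obtained by an unconstrained perturbation, because the mean of $\Phi\circ y$ must stay exactly zero. We first approximate $\gamma$ by a point of some $\cZ_m$. We then construct one admissible point, which may be far from $\gamma$, and transfer its properties by analytic continuation.

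For $y\in L^2(\R/\Z;\R^d)$, define
$$\bar\Phi(y)=\int_0^1\Phi(y(t))\,dt,\qquad\Gamma(y)=\int_0^1\nabla\Phi(y(t))\nabla\Phi(y(t))\tr dt.$$
Since $\Phi$ has bounded first and second derivatives, $\bar\Phi$ has a Lipschitz derivative on $L^2$. This derivative has rank $d$ exactly when $\Gamma(y)$ is positive definite.

\subsection{Approximation and deformation under the mean constraint}

\begin{Claim}\label{cl:approx}
There exist $m$ and $y^0\in\cZ_m$ with $\max_t\norm{\sigma(y^0(t))-\gamma(t)}<\epsilon$.
\end{Claim}

\begin{proof}
Let $\mathcal{Y}$ be the set of bounded measurable $y$ with $\sup_t\norm{\sigma(y(t))-\gamma(t)}<\epsilon$. It is nonempty and closed under splicing two of its elements along a measurable set. By Lyapunov's theorem (Appendix~\ref{app:other}), $\bar\Phi(\mathcal{Y})$ is convex.

We show that $0$ is an interior point of $\bar\Phi(\mathcal{Y})$. Otherwise some $\omega\ne0$ satisfies $\omega\tr\bar\Phi\ge0$ on $\mathcal{Y}$. Passing to limits, $\int\omega\tr Q(x(t))\,dt\ge0$ for every measurable $x(\cdot)$ in $\X_S$ at uniform distance less than $\epsilon$ from $\gamma$. Take $x=(1-\rho)\gamma+\rho a$ on an arbitrary interval and $x=\gamma$ elsewhere. By \eqref{eq:mean},
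\begin{equation}\label{eq:localmin}
\omega\tr Q\big((1-\rho)\gamma(t)+\rho a\big)\ge\omega\tr Q(\gamma(t))
\end{equation}
for all $t$, all $a\in S$, and all small $\rho>0$. Since $Q$ is affine in each player's strategy, the average of the left side with weights $\gamma(t)[a]$ equals the right side. So \eqref{eq:localmin} is an equality whenever $\gamma(t)[a]>0$. Being polynomial in $\rho$, this equality extends to $\rho=1$:
$$\gamma(t)[a]>0\quad\Longrightarrow\quad\omega\tr Q(a)=\omega\tr Q(\gamma(t)).$$
The continuous function $\omega\tr Q(\gamma(t))$ thus takes finitely many values. It is constant, and by \eqref{eq:mean} it is zero. Then $\omega\tr Q(a)=0$ whenever $\mu(a)>0$, contrary to Assumption~\ref{as:reg}-a.

Next, no $\omega\ne0$ has $\omega\tr\nabla\Phi=0$ on an open set. Otherwise $\omega\tr\Phi$ would be constant by analyticity, and $\bar\Phi(\mathcal{Y})$ would have empty interior. Every open set therefore contains finitely many points over which the sum of $\nabla\Phi\nabla\Phi\tr$ is positive definite. Spending a short time at such points, with $\sigma$-images near $\gamma(0)$, gives $y'\in\mathcal{Y}$ with $\Gamma(y')$ positive definite. For small $\rho>0$, there is $y''\in\mathcal{Y}$ with $\bar\Phi(y'')=-\rho\bar\Phi(y')$. Apply Lyapunov's theorem jointly to the integrands of $\bar\Phi(y')$, $\bar\Phi(y'')$, and $\Gamma(y')$, and splice $y'$ and $y''$ in the proportion $\rho:1$. We obtain $y\in\mathcal{Y}$ with $\bar\Phi(y)=0$ and $\Gamma(y)$ positive definite.

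Mollify $\sigma\circ y$, apply $\sigma^{-1}$, and approximate uniformly by trigonometric polynomials. Since $\gamma$ is uniformly continuous, this yields trigonometric polynomials $y^{(j)}\to y$ in $L^2$ with
$$\limsup_j\max_t\big\Vert\sigma(y^{(j)}(t))-\gamma(t)\big\Vert<\epsilon.$$
Fix a $d$-dimensional space of trigonometric polynomials on which $\nabla\bar\Phi(y)$ is invertible. By the implicit function theorem, there are corrections in this space, tending to zero, that make $\bar\Phi$ vanish at the corrected $y^{(j)}$. The derivative on this space stays invertible. Any corrected $y^{(j)}$ with $j$ large serves as $y^0$.
\end{proof}

\begin{Claim}\label{cl:path}
Any two points $y^0,y^1\in\bigcup_m\cZ_m$ are joined by a path in $\cZ_m$ for all large $m$.
\end{Claim}

\begin{proof}
For $\lambda\in[0,1]$, let $y^\lambda(t)=y^1(t/\lambda)$ for $0\le t<\lambda$, and $y^\lambda(t)=y^0((t-\lambda)/(1-\lambda))$ for $\lambda\le t<1$. This is a continuous path in $L^2$. Along it, $\bar\Phi(y^\lambda)=0$ and $\Gamma(y^\lambda)=\lambda\Gamma(y^1)+(1-\lambda)\Gamma(y^0)$ is positive definite.

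For $c\in\R^d$, let $y_m^{\lambda,c}$ be the Fourier truncation to $V_m$ of $y^\lambda+\nabla\Phi(y^\lambda)\tr c$. Truncations converge uniformly on compact subsets of $L^2$. Hence the maps $c\mapsto\bar\Phi(y_m^{\lambda,c})$ converge in $C^1$ on the unit ball, uniformly in $\lambda$. The limit maps vanish at $c=0$ and have derivative $\Gamma(y^\lambda)$ there.

So, on a fixed small ball and for large $m$, each of these maps has an invertible derivative and a unique zero $c_m(\lambda)$, which is continuous in $\lambda$. Once $V_m$ contains $y^0$ and $y^1$, uniqueness gives $c_m(0)=c_m(1)=0$. The required path is $\lambda\mapsto y_m^{\lambda,c_m(\lambda)}$.
\end{proof}

\subsection{An admissible curve near pure play}

\begin{Claim}\label{cl:witness}
There is a trigonometric polynomial $y^1$ that is admissible in $\cZ_m$ for all large $m$.
\end{Claim}

\begin{proof}
The curve will switch rapidly between pure profiles. When the lags between its switches are all distinct, a time-invariant gain can treat each pair of switches separately.

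\emph{Step 1: A walk.} Take a closed walk that visits every profile of $S$ and changes one player's action at each step. Repeat it $3d+5$ times, and call the result $a^0,a^1,\dots,a^L=a^0$. Switch $l$ leads from $a^{l-1}$ to $a^l$, and its owner is the player who moves. Define
$$b_l=Q(a^l)-Q(a^{l-1}),$$
and let $c_l\in\R^d$ be such that $c_l\tr y$ is the score of the owner's new action minus that of the old one.

Only the owner's block of $c_l$ is nonzero. By Assumption~\ref{as:reg}-b, only the owner's block of $b_l$ is zero. The $c_l$ span $\R^d$. The $b_l$ sum to zero, and they span $\R^d$ by \eqref{eq:mean} and Assumption~\ref{as:reg}-a. The bases $U_i$ were arbitrary, so we may assume that they were chosen at the outset to make every entry of these nonzero blocks nonzero.

\emph{Step 2: Switching times.} Since $0$ is interior to the convex hull of $Q(S)$, there is a strictly positive distribution $\mu'$ on $S$ with $\sum_a\mu'(a)Q(a)=0$. Consider the times $t_1<\dots<t_L<t_1+1$ for which the walk spends total time $\mu'(a)$ at each $a$. They form a nonempty open subset of an affine space. The step function $q^\infty$, equal to $Q(a^l)$ between switch $l$ and the next switch, has mean zero.

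Advancing a switch while delaying one of its repetitions by the same amount preserves the constraints. So a nonzero linear form in $(t_l)$ that is constant on the affine space has at least five nonzero coefficients. It follows that, for almost every choice of times:
\begin{itemize}
\item[(i)] the lags $t_l-t_{l'}$, $l\ne l'$, are distinct modulo $1$;
\item[(ii)] $\hat q^\infty_i(k)=(2\pi\ii k)^{-1}\sum_l(b_l)_i\,e^{-2\pi\ii kt_l}\ne0$ for all $i$ and all $k\ne0$.
\end{itemize}
For (ii), note that no difference $t_l-t_{l'}$ is constant, so the exponentials are linearly independent analytic functions on the affine space. Fix such times.

Call a smooth $Y:\R/\Z\to\R^d$ \emph{adapted} if, at all times, each player's unique highest score is that of its current action in the walk, with one exception. At $t_l$, exactly the owner's old and new actions tie for the highest score, and the slope $s_l=c_l\tr\dot Y(t_l)$ is positive. An adapted function is obtained by smoothing each player's pure strategy path with a narrow symmetric mollifier and applying $U_i\tr$. Approximating it in $C^1$, with the same values at the $t_l$, gives an adapted trigonometric polynomial $Y$. By (ii),
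$$Y=\hat Y(0)+h*q^\infty$$
for a block diagonal real trigonometric polynomial $h$ of mean zero. Convolution with $h$ is a gain $K\in\cK_+$.

\emph{Step 3: Free parameters.} Put
$$W_{ll'}=c_l\tr h(t_l-t_{l'})\,b_{l'}.$$
This vanishes when $l$ and $l'$ have the same owner. Let $\mathcal{W}$ be the space of all real $L\times L$ arrays that vanish on such pairs. Since $\dot Y(t)=\sum_{l'}h(t-t_{l'})b_{l'}$, we have $s_l=\sum_{l'}W_{ll'}$.

Consider block diagonal trigonometric perturbations $h'$ with mean zero and with $c_l\tr(h'*q^\infty)(t_l)=0$ for all $l$. We claim that their arrays fill $\mathcal{W}$. If not, a nontrivial combination of the functionals $W_{ll'}$, over pairs with different owners, equals a combination of these finitely many constraint functionals. By (i), the former is integration against a nonzero atomic measure. The latter is integration against an absolutely continuous measure. Two such measures cannot agree on all trigonometric polynomials.

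A finite-dimensional space of such perturbations therefore maps onto $\mathcal{W}$. Small perturbations in it keep $Y$ adapted. Consequently, we may impose on $W$ any condition that holds almost everywhere in $\mathcal{W}$. We impose two.

\emph{Step 4: The first condition.} We require that the solutions $(\tau,w_0)\in\R^L\times\R^d$ of
\begin{equation}\label{eq:switch}
\sum_lb_l\tau_l=0,\qquad\sum_{l'}W_{ll'}(\tau_l-\tau_{l'})=c_l\tr w_0\quad(l=1,\dots,L)
\end{equation}
form a space of dimension at most one. This amounts to the nonvanishing of a minor, so it suffices to exhibit one such $W\in\mathcal{W}$.

Select distinct switches as follows: $d$ sensors whose $c_l$ form a basis, $d$ actuators whose $b_l$ form a basis, and two anchors with different owners. Pair the sensors with the actuators. For each pair with a common owner, select also a messenger with a different owner. The repetitions of the walk provide enough switches. For any switch $l$, let $o(l)$ be an anchor whose owner differs from that of $l$. The nonzero entries of $W$ are these:
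\begin{itemize}
\item If actuator $l$ and its sensor $l'$ have different owners, then $W_{ll'}=1$ and $W_{l\,o(l)}=-1$.
\item If they have the same owner and messenger $l''$, then $W_{ll''}=1$, $W_{l\,o(l)}=-1$, and $W_{l''l'}=1$.
\item If $l$ is not a sensor, an actuator, or a messenger, then $W_{l\,o(l)}=1$.
\end{itemize}
The sensor rows are zero and force $w_0=0$. The remaining rows force all $\tau_l$ other than those of the actuators to share one value. Since $\sum_lb_l=0$ and the actuators' $b_l$ are independent, the first equation of \eqref{eq:switch} gives the actuators that value as well.

\emph{Step 5: The second condition.} We require that the matrices
$$\hat J^\infty(k)=\sum_l\frac{b_lc_l\tr}{s_l}\,e^{-2\pi\ii kt_l}$$
satisfy the inequalities of (A2) for all $k\in\Z$. The linear map $W\mapsto(s_l)$ is onto, so it suffices to show that each inequality holds for almost all slopes.

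Each entry of $\hat J^\infty_{ij}(k)$, $i\ne j$, is a linear form in the variables $1/s_l$ of the switches owned by $j$. All its coefficients are nonzero, so it is nonzero almost everywhere. In particular, the $\alpha_k$ and the $\beta_k$ involve disjoint sets of variables. The quadratic forms $|\alpha_0|^2$ and $|\alpha_2|^2$ have the same diagonal coefficients. They are not equal, because player $2$ owns at least three switches, and two of these are separated by a lag that is not a multiple of $1/2$. So they are not proportional, and $|\alpha_0\beta_2|^2-|\alpha_2\beta_0|^2$ is a nonzero polynomial in the $1/s_l$.

Fix $h$ and $Y$ that satisfy both conditions.

\emph{Step 6: The limiting linearization.} For $w\in V_m$, let $\tau_l(w)=c_l\tr w(t_l)/s_l$. Fix $m$ at least as large as the degrees of $h$ and $Y$, and such that $w\mapsto\tau(w)$ maps onto $\R^L$. Let $\cT^\infty$ be the operator on $V_m$ with blocks $\hat J^\infty(k-k')$. It sends $w$ to the truncation of $\sum_lb_l\tau_l(w)\delta_{t_l}$. Hence $\Pi_0\cT^\infty$ has rank $d$.

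If $w$ lies in the kernel of $\cE^\infty=\Pi_+-(\Pi_0+K)\cT^\infty$, then
$$\sum_lb_l\tau_l(w)=0,\qquad w(t)=\hat w(0)+\sum_{l'}h(t-t_{l'})\,b_{l'}\tau_{l'}(w).$$
Evaluating at $t_l$ and multiplying by $c_l\tr$ shows that $(\tau(w),\hat w(0))$ solves \eqref{eq:switch}. This pair determines $w$, so $\dim\ker\cE^\infty\le1$.

\emph{Step 7: Smoothing.} For $w\in V_m$ near $Y$, the function $c_l\tr w(t)$ has a simple zero $t_l(w)$ near $t_l$, with slope $s_l(w)>0$. Let $\ell(u)=1/(1+e^{-u})$. On a fixed small interval around $t_l$, and up to errors exponentially small in $R$,
$$\Phi(Rw(t))=Q(a^{l-1})+b_l\,\ell\big(Rc_l\tr w(t)\big),\qquad R\,\nabla\Phi(Rw(t))=b_lc_l\tr\,R\,\ell'\big(Rc_l\tr w(t)\big).$$
Outside these intervals, $\Phi(Rw(t))-q^\infty(t)$ and $R\,\nabla\Phi(Rw(t))$ are exponentially small. Substitute $u=Rc_l\tr w(t)$ and let $R\to\infty$. Each Fourier coefficient of $\Phi(Rw)$ tends to that of the step function with switching times $t_l(w)$. Each Fourier coefficient of $R\,\nabla\Phi(Rw)$ tends to that of $\sum_lb_lc_l\tr\delta_{t_l(w)}/s_l(w)$. Both limits are uniform for $w$ near $Y$.

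In particular, $w\mapsto\Pi_0\Psi(Rw)$ converges in $C^1$ near $Y$ to a map that vanishes at $Y$ and has derivative $\Pi_0\cT^\infty$ there. Restrict $w$ to a $d$-dimensional affine subspace through $Y$ on which this derivative is invertible. For all $R$ beyond some $R_0$, we obtain a locally unique zero $w_R$, analytic in $R$, with $w_R\to Y$ and $y_R=Rw_R\in\cZ_m$.

Consider the countably many inequalities in (A1) and (A2), over all frequencies. By (ii) and Step 5, each holds at $y_R$ for large $R$. By analyticity, each fails for at most countably many $R>R_0$.

For (A3), given $K'\in\cK_+$ and a point $y$ satisfying (A1), define $K'[y]\in\cK_+$ by
\begin{equation}\label{eq:correct}
K'[y]_{i,k}=K'_{i,k}+\big(\hat y_i(k)-K'_{i,k}\hat q_i(k)\big)\frac{\overline{\hat q_i(k)}\tr}{\norm{\hat q_i(k)}^2},\qquad k\ne0.
\end{equation}
Then $K'[y]\Psi(y)=\Pi_+y$. The gains $K_R=(RK)[y_R]$ satisfy $K_R/R\to K$. At $y_R$, the operator $\cE(K_R)$ has the same kernel as $\Pi_+-(\Pi_0+K_R/R)\,R\,\nabla\Psi(y_R)$, which tends to $\cE^\infty$. So (A3) holds for large $R$.

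Let $y^1=y_R$ for a large $R$ outside the countable exceptional set. It satisfies (A1) and (A2) for every degree. It also satisfies (A3) in every larger space $V_{m'}$, with $K_R$ extended by zero. Indeed, the new frequencies of a kernel element must then vanish, so the kernel is unchanged.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:dense}}

Take $y^0$ from Claim~\ref{cl:approx} and $y^1$ from Claim~\ref{cl:witness}. By Claim~\ref{cl:path}, for large $m$ they lie in one connected component of $\cZ_m$, and $y^1$ is admissible in $\cZ_m$. Let $K^1$ be its gain in (A3).

Conditions (A1) and (A2) state that finitely many real analytic functions of $y$ are nonzero. For (A3), use the gain $K^1[y]$ of \eqref{eq:correct}, which equals $K^1$ at $y^1$. Form the sum of the squared minors of $\cE(K^1[y])$ of order $\dim V_m-1$, and clear its denominators with a power of $\prod_{i,k}\norm{\hat q_i(k)}^2$. This is one more analytic function of $y$.

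The product of all these functions is nonzero at $y^1$. It is therefore nonzero on a dense subset of the component, and every point of that subset is admissible. Choose $y^*$ in it sufficiently close to $y^0$. This proves Proposition~\ref{prop:dense} and completes the proof of Theorem~\ref{thm:loop}.

\section{The long-run outcomes of internally stable dynamics}

\subsection{A folk theorem}

\begin{Proposition}\label{prop:measure}
A balanced measure that satisfies Assumption~\ref{as:reg} is a weak limit of occupation measures of stable cycles of internally stable dynamics.
\end{Proposition}

\begin{proof}
Let $\nu$ be the measure. If $d=0$, it is concentrated at a strict NE, and we are done. Otherwise, the convex hull of $\{Q(a):\mu(a)>0\}$ contains a closed ball of some radius $\rho>0$ about $0$. Choose loops in $\X_S$ that pass through every vertex of $\X_S$ and whose occupation measures tend to $\nu$. The mean $e$ of $Q$ along these loops tends to zero.

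Insert pauses at the vertices, of total length $\norm{e}/\rho$, over which $Q$ integrates to $-e$. Then rescale the period to $1$. The new loops have mean $Q$ exactly zero, and their occupation measures still tend to $\nu$. Eventually they are balanced with the same sets $S_i$. Their joint distributions have support $S$, so they satisfy Assumption~\ref{as:reg}. Now apply Theorem~\ref{thm:loop}.
\end{proof}

\begin{Theorem}\label{thm:folk}
In almost every finite game, the following hold for the class of internally stable dynamics \eqref{eq:HORD}.
\begin{itemize}
\item[a.] A loop is a uniform limit of loops of stable cycles if and only if it is balanced.
\item[b.] The set of balanced measures equals the weak closure of the set of long-run outcomes. It also equals the weak closure of the set of occupation measures of stable cycles.
\end{itemize}
\end{Theorem}

\begin{proof}
Balance is necessary by Proposition~\ref{prop:necessary}, since it is preserved by limits. It is sufficient by Proposition~\ref{prop:generic}, Theorem~\ref{thm:loop}, and Proposition~\ref{prop:measure}.
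\end{proof}

With two players, $\bar P_1$ and $\bar P_2$ depend only on the marginals of $\mu$. Balance then says exactly that these marginals form a NE. So, in almost every two-player game, the closure of the set of long-run joint distributions consists of all couplings of NE strategies. The dynamics constrain how often each action is played, and place no constraint on the correlation between the players.

\subsection{Approximate learnability of NE}

Following \cite{TS25}, call a completely mixed NE regular if the matrix $\mathcal{M}$ with blocks $N_i\tr\nabla_{x_j}P_i(x^*)N_j$ is nonsingular.

\begin{Theorem}\label{thm:NE}
Let $x^*$ be a NE such that $\delta_{x^*}$ satisfies Assumption~\ref{as:reg}. This covers every NE of almost every finite game, and every regular completely mixed NE of every two-player game. For each $\epsilon>0$, there exist internally stable dynamics \eqref{eq:HORD} and a nonempty open set of initial states from which
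$$\norm{x(t)-x^*}<\epsilon\quad\text{for all }t\ge0.$$
\end{Theorem}

\begin{proof}
Apply Theorem~\ref{thm:loop} to the constant loop $x^*$, and take a small neighborhood of the cycle. Almost every game is covered by Proposition~\ref{prop:generic}. For a regular completely mixed NE, we may take $U_i=N_i$. The range of $\mathcal{M}$ lies in the span of the $Q(a)$, which gives Assumption~\ref{as:reg}-a. With two players, the off-diagonal blocks of $\mathcal{M}$ are injective, which gives part b.
\end{proof}

The open set surrounds the cycle in the full state space. It need not contain the rest point $(x^*,0,0)$.

\begin{Example}
Consider the $2\times2$ coordination game in which both players receive $1$ if their actions agree and $0$ otherwise. No internally stable dynamics \eqref{eq:HORD} make its uniform NE exponentially stable \cite[Proposition 7.2]{TS25}. By Theorem~\ref{thm:NE}, for every $\epsilon>0$, some internally stable dynamics keep play within $\epsilon$ of it forever, from an open set of initial states.

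In the same game, put mass $(1-\rho)/2$ on each miscoordinated profile and $\rho/2$ on each coordinated one, where $0<\rho<1$. This measure is balanced and satisfies Assumption~\ref{as:reg}. Hence two ABR players can settle on a stable cycle in which both earn almost $0$, although each can guarantee $1/2$. In the other direction, the correlated equilibrium with masses $1/3$ and $2/3$ on the two coordinated profiles is not balanced. It cannot be approximated by long-run outcomes.
\end{Example}

\begin{Example}
In matching pennies, every loop of completely mixed profiles whose time average is the uniform profile is balanced and satisfies Assumption~\ref{as:reg}. Stable cycles can thus approximate a figure eight centered at the NE, or an interior orbit of standard-order replicator dynamics traversed backward.
\end{Example}

\section{Conclusion}

We identified the solution concept associated with internally stable higher-order replicator dynamics. In almost every finite game, and up to closure, their stable cycles and long-run outcomes are exactly those in which every action played is a best response on average. In particular, every NE of such a game is locally learnable to any positive accuracy without giving up ABR. Internal stability is therefore a weak behavioral requirement. It does not select among equilibria once a small error is allowed, and it does not secure a player's maxmin payoff.

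The mechanism is that a periodic motion couples the frequencies $k$ and $-k$ through the nonlinearity of the game and the choice rule. This coupling connects the decentralized gains with positive determinant, and the phase mode places the target gain on the boundary of that set.

The construction gives no bounds on the order of the filters, their gains, or the size of the basin. Finding such bounds remains open. So does the description of the stable cycles under stronger requirements, such as passivity \cite{AGS1,AGS2}, and in sparse network games, where Assumption~\ref{as:reg}-b can fail.

\appendix

\section{Background material}

\subsection{Matrices with two time scales}

The following fact is standard in singular perturbation theory \cite{KKO}.

\begin{Proposition}\label{prop:scales}
Let the matrices $A_{ij}$ depend continuously on $\varepsilon\ge0$, with $A_{11}(0)$ invertible. Let $A_s=A_{22}-A_{21}A_{11}^{-1}A_{12}$, evaluated at $\varepsilon=0$. As $\varepsilon\downarrow0$, the eigenvalues of
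$$\begin{pmatrix}A_{11}&A_{12}\\ \varepsilon A_{21}&\varepsilon A_{22}\end{pmatrix},$$
counted with multiplicity, are $\lambda+o(1)$ for the eigenvalues $\lambda$ of $A_{11}(0)$, and $\varepsilon(\lambda+o(1))$ for the eigenvalues $\lambda$ of $A_s$.
\end{Proposition}

\begin{proof}
Let $\Delta_\varepsilon$ be the characteristic polynomial and $r$ the order of $A_{22}$. Locally uniformly in $s$, we have $\Delta_\varepsilon(s)\to s^r\det(sI-A_{11}(0))$ and $\varepsilon^{-r}\Delta_\varepsilon(\varepsilon s)\to\det(-A_{11}(0))\det(sI-A_s)$. Apply Rouch\'e's theorem.
\end{proof}

\subsection{Convexity and zero sets}\label{app:other}

\begin{itemize}
\item \emph{Lyapunov's theorem} \cite[Theorem 5.5]{Rudin}. If $g:[0,1]\to\R^r$ is integrable and $\lambda\in[0,1]$, there is a measurable set $B$ with $\int_Bg=\lambda\int_0^1g$.
\item A real analytic function on a connected analytic manifold either vanishes identically or has a zero set that is null and nowhere dense. On an interval, its zeros are then isolated.
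\item If two real polynomials on $\R^r$ have no common nonconstant factor, their common real zeros form an algebraic set of dimension at most $r-2$ (see \cite{BCR} for the dimension theory). Such a set is a finite union of submanifolds of codimension at least two, so its complement is connected and dense.
\end{itemize}

\end{document}
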